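\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tO}{\tilde O}
\newcommand{\mm}{\mathfrak{m}}

\title{Smooth Invariant Descriptors for Molecular Potential Energy Surfaces:\\ $k$ Derivatives Cost $n^k$ Real Operations, up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frame methods turn a molecule into invariant features, so that a network with no built-in symmetry can predict its energy. Their expressivity is usually measured by injectivity. However, a potential energy surface is used through its derivatives, and injective features need not be able to express these. We determine what derivatives cost. For molecules with $n$ atoms at distinct positions and every fixed $k\ge1$, we construct a smooth invariant descriptor from which a readout network can approximate any smooth energy with its first $k$ derivatives, on any compact set. Symmetric molecules are included. The descriptor takes $n^k\log^{O(1)}n$ exact real operations, and every descriptor of class $C^k$ with this property has $\Omega(n^k)$ entries. So near-linear time suffices for energies and forces, whereas complete message passing has needed cubic time to guarantee energies. Hessians require quadratically many invariants. The main tool is a bounded family of equivariant axes that is smooth, never degenerates, and is computed in near-linear time. We do not bound the size of the readout or the numerical conditioning.
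\end{abstract}

\section{Introduction}
A model of the potential energy surface (PES) must deliver more than energies. Molecular dynamics uses first derivatives, vibrational spectra use second derivatives, and anharmonic corrections use higher ones. The higher derivatives are usually taken at an equilibrium geometry, which is often symmetric.

The model must also be invariant to rotations, reflections and permutations of atoms. In GNN-LF, Wang and Zhang~\cite{WZ} separate this requirement from the network. They project the geometry onto local frames and pass only invariant features to an ordinary graph neural network (GNN). They ask whether anything is lost by giving up equivariant features, and show that the encoding is injective wherever frames exist. Two difficulties remain. Frames do not exist at symmetric molecules, and the repair proposed in~\cite{WZ} takes $O(n!\,n^2)$ time for $n$ atoms. Moreover, frames cannot be chosen continuously~\cite{DLS}. Later models are both continuous and injective, and the recent one of Dym et al.~\cite{DADM} achieves this with $\Theta(n^3)$ operations.

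Injectivity guarantees that energies can be approximated, but it says nothing about forces. For example, $x\mapsto x^3$ is injective, yet every smooth function of $x^3$ has zero derivative at $0$. We therefore ask what it costs to compute smooth invariant features from which a network can learn the first $k$ derivatives of any PES.

For atoms at distinct positions and exact real arithmetic, the answer is $n^k$ up to logarithmic factors, for every fixed $k\ge1$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). For energies and forces, symmetry can thus be removed in less time than it takes to write down the distance matrix. With a cutoff, the total descriptor cost for $N$ atoms with at most $n$ neighbors each is $Nn$ up to logarithms (Theorem~\ref{thm:local}), the order of one ordinary message passing layer. From the second derivative on, a fixed invariant encoding must be superlinear in size, and the molecules that force this are the symmetric ones. Table~\ref{tab} compares the guarantees.

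\begin{table}[h]
\centering
\caption{Cost of encoding every molecule with $n$ distinct atoms. The readout is not counted.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Smooth & Guarantee & Operations\\
\midrule
Relational pooling~\cite{WZ} & no & energy & $O(n!\,n^2)$\\
Complete message passing~\cite{DADM} & yes & energy & $\Theta(n^3)$\\
This paper, $k=1$ & yes & energy and forces & $\tO(n)$\\
This paper, any fixed $k$ & yes & $k$ derivatives & $\tO(n^k)$\\
Lower bound & $C^k$ & $k$ derivatives & $\Omega(n^k)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\textbf{Molecules and clouds.} A \emph{molecule} is a set of $n\ge2$ pairs $(\vec r_j,z_j)$ with distinct positions $\vec r_j\in\R^{1\times3}$ and positive integer atomic numbers $z_j$. Molecules form a manifold $\mathcal M_n$ of dimension $3n$, on which $o\in\OO(3)$ acts by $\vec r_j\mapsto\vec r_jo^T$. Translation invariance is obtained by first subtracting the centroid.

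To treat cutoffs at the same time, we replace $z_j$ by a real weight $w_j$ and put $\sigma=\sum_jw_j^2|\vec r_j|^2$. A \emph{cloud} is a list of $n$ pairs $(\vec r_j,w_j)$ with distinct positions, such that $\sigma>0$ or no position is $0$. Clouds form an open subset of $\R^{4n}$. Atoms of weight $0$ count as absent. Two clouds are \emph{congruent} if the measures $\sum_jw_j\delta_{\vec r_j}$ differ by an orthogonal map.

\textbf{Frames.} The projection of $\vec r$ onto a frame $\vec E\in\OO(3)$ is $P_{\vec E}(\vec r)=\vec r\vec E^T$. Let $H$ be the group of rotations about the third coordinate axis. An \emph{axial frame} is a coset $H\vec E$. It fixes the third row and the handedness of $\vec E$, and leaves the angle about that row free. So the projection $P_{\vec E}(X)$ of a cloud $X$ is defined up to $H$.

\textbf{Descriptors.} Smooth means $C^\infty$. The \emph{$k$-jet} of a function at a point is its Taylor polynomial of order $k$. A function is \emph{flat} at a point if all its jets vanish there.

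\begin{definition}
Let a compact group act on a manifold. A \textbf{descriptor} of \textbf{width} $m$ is an invariant map $\Phi$ to $\R^m$. It is
\begin{itemize}
\item \textbf{complete} if it takes different values on different orbits;
\item \textbf{$k$-complete at $X$} if every smooth invariant function has the same $k$-jet at $X$ as $\rho\circ\Phi$ for some smooth readout $\rho$;
\item \textbf{$C^k$-universal} if, on every compact set, every smooth invariant function is a uniform limit of functions $\rho\circ\Phi$ with $\rho$ smooth, together with all derivatives of order at most $k$.
\end{itemize}
The last two notions presuppose that $\Phi$ is of class $C^k$.
\end{definition}
In the last item $\rho$ can be a one-hidden-layer network with a smooth non-polynomial activation, because these networks are dense in $C^k$ on compact sets~\cite{Pinkus}.

\textbf{Cost.} We use the real RAM. Arithmetic, comparisons, roots of polynomials of bounded degree, and the function
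\[
\theta(t)=e^{-1/t}\quad(t>0),\qquad\theta(t)=0\quad(t\le0)
\]
have unit cost. Programs may store real parameters that depend on $n$. The notation $\tO$ hides a factor $C\log^Cn$, where $C$ depends only on $k$. Products of polynomials of degree $m$, products of $m$ linear factors, and evaluation of a polynomial of degree $m$ at $m$ points take $O(m\log^2m)$ operations~\cite{vzGG}. So do the first $O(m)$ power sums $\sum_{j\le m}w_j\zeta_j^l$, which are the coefficients of $\sum_jw_j/(1-\zeta_jT)$.

\section{Related work}
\textbf{Complete models.} Models with features on pairs of atoms can be complete~\cite{HAGD,DelleRose,Li,Nigam}. Dym et al.~\cite{DADM} prove completeness with node vectors only. Their globally injective network has $\Theta(n)$ heads, each passing $n^2$ messages. Hordan et al.~\cite{HDPD} show that separating polynomials need degree $\Theta(n^2)$. These are results on separation and uniform approximation. Unlike ours, several of them allow coincident points. Pozdnyakov et al.~\cite{PZOCC} study the rank of the Jacobian of common descriptors, which is the issue behind our case $k=1$.

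\textbf{Frame models.} Frame averaging~\cite{Puny} can be made smooth or continuous by weighting the frames~\cite{ECSE,DLS}. In three dimensions these constructions use up to one frame for each pair of atoms. We use a bounded number of axial frames and treat the remaining angle algebraically.

\textbf{Congruence testing.} Congruence in $\R^3$ can be decided in $O(n\log n)$ time by repeatedly passing to a small invariant subset~\cite{Atkinson,Alt}. These algorithms branch on exact equalities and do not give continuous features. Section~\ref{sec:frames} contains a smooth version of their pruning idea.

\textbf{Borrowed tools.} Lemma~\ref{lem:merge} uses the map of Conner and Montgomery~\cite{CM} and follows Bartsch's work on the failure of Borsuk--Ulam theorems~\cite{Bartsch}. Lemma~\ref{lem:isolate} adapts the argument of Matou\v sek, P\v r\'iv\v etiv\'y and \v Skovro\v n~\cite{MPS} on reconstruction from few projections. The shifted grids are Ostrand's~\cite{Ostrand}, and the link between the Schwarzian derivative and finite M\"obius groups is classical~\cite{Klein}. Proposition~\ref{prop:jets} is an equivariant relative of Nachbin's theorem~\cite{Nachbin}. The lower bound counts generators of an invariant ring, as in the theory of smooth invariants~\cite{Schwarz,Mather}. We prove the versions that we need.

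\section{How many invariants do derivatives need?}
This section states the two bounds. Sections~\ref{sec:frames} and~\ref{sec:model} give the construction, and Appendix~\ref{app} gives the proofs.

\subsection{Upper bound}
\begin{theorem}\label{thm:main}
Fix $k\ge1$. For every $n\ge2$ there is a smooth, complete and $C^k$-universal descriptor $\Phi$ on $\mathcal M_n$ whose width and cost are $\tO(n^k)$. Given $\nabla\rho$ at $\Phi(X)$, the gradient of $\rho\circ\Phi$ at $X$ also takes $\tO(n^k)$ operations.
\end{theorem}

The following criterion reduces universality to a condition at single molecules.
\begin{proposition}\label{prop:jets}
Let a compact Lie group act smoothly on a manifold, and let $k\ge1$. A smooth complete descriptor that is $k$-complete at every point is $C^k$-universal.
\end{proposition}

\subsection{Lower bound}
Near an asymmetric molecule, $3n-3$ invariants form a coordinate system for the orbits, and they serve for all $k$. Near a molecule with a twofold axis, about half of the displacement coordinates change sign under the symmetry. The product of two of them is invariant although neither factor is. A readout cannot form such a product from invariants of lower degree, so the descriptor must supply it. A $k$-fold axis has the same effect in degree $k$.

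\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $n\ge4k$. Every $C^k$-universal descriptor on $\mathcal M_n$ has width at least
\[
\binom{3\lfloor n/k\rfloor+k-7}{k}.
\]
This holds even for one chemical element and translation-invariant targets.
\end{theorem}
For fixed $k$ the bound is $\Omega(n^k)$. Taking $k=\lfloor\sqrt n\rfloor$ with $n\ge16$ shows that a smooth descriptor serving all orders at once has width at least $2^{\lfloor\sqrt n\rfloor}$.

Taken together, \textbf{the optimal width and cost of a $C^k$-universal descriptor are both $n^k$, up to logarithmic factors.}

\section{How to build frames that never degenerate?}\label{sec:frames}
A regular $n$-gon has no equivariant family of fewer than $n$ full frames. In contrast, every proper closed subgroup of $\SO(3)$ preserves a nonempty set of at most $12$ directions. So symmetry does not rule out a bounded family of axial frames. We show that such a family can be chosen smoothly and found quickly.

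\begin{theorem}\label{thm:frames}
There is an absolute constant $\kappa$ such that, in $\tO(n)$ operations, one can assign to each cloud $X$ at most $\kappa$ axial frames $\vec E_i$ with weights $\omega_i>0$ as follows.
\begin{enumerate}
\item The family is $\OO(3)$-equivariant, is permutation invariant, and ignores atoms of weight $0$.
\item It is nonempty exactly when $\sigma>0$.
\item Near a cloud with $\sigma>0$, it is given by finitely many smooth frames with smooth nonnegative weights. Each weight is flat wherever it vanishes.
\item For every smooth $H$-invariant function $a$ of a cloud, $\sum_i\omega_i\,a(P_{\vec E_i}(X))$ is smooth on all clouds.
\end{enumerate}
\end{theorem}

Let $W$ be the space of spherical harmonics of degrees $1$ to $202$, and let $Y:S^2\to W$ be the equivariant evaluation map. For a nonempty set $S$ of atoms away from the origin, put
\[
\vec v(S)=\sum_{j\in S}Y(\vec r_j/|\vec r_j|).
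\]
A nonzero $\vec v(S)$ has a proper stabilizer and thus yields axes. The difficulty is that $\vec v(S)$ vanishes whenever the directions form a spherical $202$-design. We deal with this in three steps.

\textbf{Labels that split a design.} Write the direction of atom $j\in S$ as a unit spinor $\psi_j\in\C^2$, and let $(\alpha,\beta)^\perp=(-\bar\beta,\bar\alpha)$. The polynomial
\begin{equation}\label{eq:form}
f_j(\zeta)=\prod_{i\in S}\det(\psi_i,\psi_j+\zeta\psi_j^\perp)=\sum_{l\ge1}a_{j,l}\zeta^l
\end{equation}
describes the directions in a stereographic chart centered at $j$. Changing the phases of the spinors acts by $a_{j,l}\mapsto\tau_0\tau_1^la_{j,l}$ with $|\tau_0|=|\tau_1|=1$. Fix a finite list $I$ of real polynomial invariants that separates the orbits of this compact torus on $\C^{198}$. The \emph{label} of $j$ in $S$ is
\[
\ell_j(S)=\big(|\vec r_j|^2,\ I(a_{j,1},\dots,a_{j,198})\big).
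\]
It is smooth and $\SO(3)$-invariant, and its length $D_0$ is an absolute constant.

\begin{lemma}\label{lem:rigid}
The labels of $S$ take $O(|S|\log^2(2|S|))$ operations. If they are all equal, then $\vec v(S)\ne0$.
\end{lemma}
The reason is that equal labels force a large M\"obius symmetry group, which confines the directions to at most $101$ circles.

\textbf{Smooth pruning.} If $\vec v(S)=0$, some label is shared by at most half of $S$. Repeating this leads to a set with $\vec v\ne0$ in logarithmically many rounds. To make the process smooth, we relabel only those groups of atoms whose labels are close to one another and far from all other labels. Each group has a weight that vanishes before its membership changes. Let $p_j=w_j^2|\vec r_j|^2/\sigma$.

\begin{lemma}\label{lem:prune}
There are $W$-valued functions $\vec v_C$ of $(\vec r,p)$, indexed by binary strings $C$ of length $\tO(1)$, with the following properties. They are defined and smooth when the positions are distinct, $p$ is a probability vector, and $p_j=0$ whenever $\vec r_j=0$. They are $\SO(3)$-equivariant and permutation invariant, and they ignore atoms with $p_j=0$. At every input at least one is nonzero, and the nonzero ones can be listed in $\tO(n)$ operations.
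\end{lemma}

\textbf{Merging without cancellation.} Adding the $\vec v_C$ could give zero, and taking the first nonzero one is discontinuous. For $\SO(3)$ there is a third option.

\begin{lemma}\label{lem:merge}
There are a direct sum $V$ of finitely many copies of $W$ and a smooth $\SO(3)$-equivariant map $\mathrm{merge}:V\oplus V\to V$, computable in constant time, whose only zero is $(0,0)$.
\end{lemma}
Applying this map along a binary tree turns the $\vec v_C$ into one nonzero vector of bounded dimension. The axes are read from that vector.

Thus \textbf{every molecule, symmetric or not, has a smooth family of boundedly many axial frames that is computable in near-linear time.}

\section{Descriptor with axial frames}\label{sec:model}
The descriptor projects the cloud onto each axial frame. It then sums over atoms, removes the free angle, and sums over frames. Its parameters $\gamma_a$ and $\beta_\nu$ are any algebraically independent real numbers, so almost every choice works.

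\textbf{Coordinate projection.} Write the projected positions as $(x_j,t_j)\in\C\times\R$. With $L=O(\log^2n)$ slopes $\gamma_a$, we form
\begin{equation}\label{eq:moments}
b_l=\sum_jw_jt_j^l,\qquad b'_l=\sum_jw_jx_jt_j^l,\qquad c_{a,l}=\sum_jw_j\big(x_j(1+\gamma_at_j)\big)^l.
\end{equation}
Here $0\le l<2n$ for $b$ and $b'$, and $1\le l\le2n$ for $c$. This takes $\tO(n)$ operations. A quantity has \emph{frequency} $l$ if the rotation $x_j\mapsto\tau x_j$ multiplies it by $\tau^l$. The three kinds of moments have frequencies $0$, $1$ and $l$.

\begin{lemma}\label{lem:moments}
The moments~\eqref{eq:moments} determine the measure $\sum_jw_j\delta_{(x_j,t_j)}$. Their differential with respect to the positions and weights of the atoms of nonzero weight is injective.
\end{lemma}

\textbf{Removing the angle.} The circle $H$ acts linearly on the space of moment vectors. The next lemma gives its invariants.

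\begin{lemma}\label{lem:circle}
On this space there are smooth real $H$-invariant maps $B$ and $A$ such that:
\begin{enumerate}
\item $B$ separates orbits and has width and cost $\tO(n)$;
\item $A$ has width and cost $\tO(n^k)$, and at every point each smooth $H$-invariant function has the same $k$-jet as a \emph{linear} function of $A$.
\end{enumerate}
\end{lemma}

\textbf{Pooling over frames.} Let $A_i(T)$ and $B_i(T)$ be the polynomials whose coefficients are the entries of $A$ and $B$ for the frame $\vec E_i$. The descriptor $\Phi(X)$ is the list of coefficients of
\begin{equation}\label{eq:pool}
\sum_i\omega_iB_i(T)^e\quad\text{and}\quad\sum_i\omega_iA_i(T)B_i(T)^e,\qquad0\le e<\kappa(k+1).
\end{equation}

\textbf{Local environments.} Let $\varphi$ be smooth, positive on $(0,r_c)$ and zero on $[r_c,\infty)$. The local environment $\mathrm{LE}_i$ of atom $i$ is the cloud of relative positions $\vec r_{ij}\ne0$ with weights $z_j\varphi(|\vec r_{ij}|)$, padded to length $n$ with atoms of weight $0$. A \emph{local energy} is a smooth $\OO(3)$-invariant function of up to $n$ atoms at distinct nonzero positions that does not change when an atom with $|\vec r|\ge r_c$ is deleted. Fix finitely many elements and $\delta>0$. Let $K_m$ be the compact set of configurations of $m$ such atoms in the closed cutoff ball that are at distance at least $\delta$ from each other and from the origin.

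\begin{theorem}\label{thm:local}
Fix $k\ge1$. The descriptor $\Phi(\mathrm{LE}_i)$ is smooth, also when atoms cross the cutoff. Every local energy is a limit of functions $\rho\circ\Phi$ with $\rho$ smooth, uniformly with $k$ derivatives on all of $K_0,\dots,K_n$ at once.
\end{theorem}
Suppose a PES is a sum of local energies, atoms stay $\delta$ apart, and no atom has more than $n$ neighbors. Taking $k=1$, the model $\sum_i\rho_{z_i}(\Phi(\mathrm{LE}_i))$ then approximates the energy per atom and all forces uniformly in the number $N$ of atoms. Its descriptors cost $\tO(Nn)$.

\textbf{Scope of the analysis.} The bounds concern a descriptor that is fixed before the target is known. Theorem~\ref{thm:lower} does not restrict features learned for one particular PES. The construction has very large constants and uses polynomials of high degree, and we prove nothing about finite precision or about the size of $\rho$. We have not implemented it.

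\section{Conclusion}
For atoms at distinct positions and exact real arithmetic, a smooth invariant encoding that preserves $k$ derivatives of every PES costs $n^k$ operations, up to logarithms. So the aim of the local frame method can be met for energies and forces at near-linear cost, with no exception for symmetric molecules. For higher derivatives, symmetric molecules force a larger encoding, and the same construction is optimal up to logarithms. It remains open whether these bounds can be met by smooth descriptors that are practical in floating-point arithmetic.

\appendix
\section{Proofs}\label{app}
We use the following standard facts about a compact Lie group $G$~\cite{Bredon}.
\begin{itemize}
\item An orbit with stabilizer $\Gamma$ has an invariant neighborhood, called a \emph{tube}, of the form $G\times_\Gamma\mathcal N$. The \emph{slice} $\mathcal N$ is the normal space with its linear $\Gamma$-action. Invariant functions on the tube correspond to $\Gamma$-invariant functions on the slice, with the same orders of vanishing.
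\item A representation has finitely many conjugacy classes of stabilizers. The points with stabilizer in a given class form a locally closed set, and the free points form an open set.
\item A proper closed subgroup of $\SO(3)$ lies in a conjugate of $\OO(2)$, of the octahedral group or of the icosahedral group. These fix a nonzero harmonic of degree $2$, $4$ and $6$, and preserve a set of $2$, $6$ and $12$ directions, respectively.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:jets}}
Fix a compact set $K$, which we may take invariant. Let $\mathcal A$ be the space of smooth invariant functions that are limits of functions $\rho\circ\Phi$ with $k$ derivatives on $K$. We claim that each orbit has an invariant neighborhood $U$ such that $\mathcal A$ contains all smooth invariant functions with compact support in $U$. An invariant partition of unity then finishes the proof.

Chains of closed subgroups cannot descend forever, so we may prove the claim at $X$ assuming it for all strictly smaller stabilizers. Let $\Gamma$ be the stabilizer of $X$. Take coordinates $(\eta,v)$ on the slice, with $\eta$ in the fixed subspace of $\Gamma$ and $v$ in its orthogonal complement. Some smooth functions of $\Phi$ have the same $1$-jets as the entries of $\eta$. They are invariant, so using them in place of $\eta$ gives coordinates on a smaller tube in which the action has the same form. Hence we may assume that $\eta$ is a smooth function of $\Phi$. Points of the tube with $v\ne0$ have strictly smaller stabilizers, up to conjugacy.

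Let $P_1,\dots,P_s$ be a basis of the $\Gamma$-invariant polynomials in $v$ of degree at most $k$. Choose smooth functions $\phi_i$ of $\Phi$ with the same $k$-jets as $P_i$ at $X$. For small $\eta$, the Taylor polynomials in $v$ of the $\phi_i$ at $(\eta,0)$ are still such a basis. Shrink the tube so that this holds throughout. By completeness and compactness, there is a smooth $\chi$, equal to $1$ near $\Phi(X)$, such that $K'=K\cap\Phi^{-1}(\operatorname{supp}\chi)$ lies in the tube. Let $U$ be an invariant open neighborhood of $X$ in the tube on which $\chi\circ\Phi=1$.

Let $f$ be smooth and invariant with compact support in $U$. There are unique smooth, compactly supported $a_i(\eta)$ with $f=\sum_ia_i(\eta)\phi_i+O(|v|^{k+1})$. Put $f_0=(\chi\circ\Phi)\sum_ia_i(\eta)\phi_i$, which is a smooth function of $\Phi$. Multiply $f-f_0$ by an invariant bump function that has compact support in the tube and equals $1$ near $K'\cup\operatorname{supp}f$. The result $f_1$ equals $f-f_0$ near $K$, and its $k$-jet vanishes on $\{v=0\}$.

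Let $\chi_0$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. By Leibniz's rule, $f_1\chi_0(|v|/\epsilon)$ differs from $f_1$ by $O(\epsilon)$ in $C^k$. It has compact support in $\{v\ne0\}$, so it lies in $\mathcal A$ by induction and a partition of unity. Hence $f_1\in\mathcal A$ and $f\in\mathcal A$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We work on the manifold of centered molecules of one element. Its smooth invariant functions extend to translation-invariant functions on $\mathcal M_n$. Put $q=\lfloor n/k\rfloor\ge4$.

There is a centered molecule $X$ whose stabilizer in $\OO(3)$ is the rotation group $C_k$. For $k=1$ take a generic molecule. For $k\ge2$ take $q$ regular $k$-gons about one axis at nonzero heights, and put the remaining atoms on the axis. Arrange that each polygon has its own distance from the origin, shared by no other atom. A symmetry then preserves each polygon, so it fixes the axis pointwise. A generic relative twist of the polygons excludes reflections.

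The tangent space of $\mathcal M_n$ at $X$ contains $3q$ copies of the regular representation of $C_k$. Centering and passing to the slice remove six dimensions. So the complex linear functions on the slice have an eigenbasis in which $s=3q-6$ members $\xi_1,\dots,\xi_s$ transform by the same faithful character.

Let $\mathcal R$ be the complex algebra of invariant polynomials on the slice modulo terms of degree above $k$, and let $\mm$ be its maximal ideal. The ideal $\mm^2$ is spanned by monomials that are products of two nonconstant invariant monomials. A monomial of degree $k$ in $\xi_1,\dots,\xi_s$ is invariant, and none of its proper nonconstant divisors is. Hence $\dim\mm/\mm^2\ge\binom{s+k-1}{k}$.

The $k$-jets of the functions $\rho\circ\Phi$ form a linear subspace of a finite-dimensional space, which is therefore closed. So a $C^k$-universal $\Phi$ is $k$-complete at $X$. By the chain rule, the jets of the entries of $\Phi-\Phi(X)$ generate $\mathcal R$. They therefore span $\mm/\mm^2$.\qed

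\subsection{Proof of Lemma~\ref{lem:rigid}}
The coefficient $a_{j,l}$ is a combination of the partial derivatives of order $l$ of the binary form $\prod_i\det(\psi_i,\cdot)$ at $\psi_j$. So the labels need one product of linear factors and a bounded number of multipoint evaluations, in two affine charts.

Suppose the labels are equal. Then the radii are equal, so the $m=|S|$ directions are distinct. We identify $S$ with this subset of the Riemann sphere. After changing phases, the $f_j$ agree modulo $\zeta^{199}$, and $a_{j,1}\ne0$. We show that $S$ lies on at most $101$ circles. This is clear for $m\le2$, so let $m\ge3$.

\textbf{Two rational functions.} For distinct $i,j\in S$, let $\alpha_{ij}$ be the meromorphic $1$-form whose only poles are simple poles at $i$ and $j$, with residues $1$ and $-1$. Put $Q=\sum_{i<j}\alpha_{ij}^2$. In the chart~\eqref{eq:form},
\[
Q=q\,d\zeta^2,\qquad q=-mF'-F^2,\qquad F=f_j'/f_j.
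\]
So $Q$ has a double pole with leading coefficient $m-1$ at each point of $S$ and no other pole. It therefore has $2m-4>0$ zeros. Let $y$ be a local primitive of $\sqrt Q$. Its Schwarzian derivative is
\[
\{y,\zeta\}=\frac{q''}{2q}-\frac58\Big(\frac{q'}{q}\Big)^2.
\]
The rational functions $J=\{y,\zeta\}/q$ and $J_2=(dJ)^2/Q$ do not depend on the choice of M\"obius coordinate.

If $q$ has order $\nu$ at $\zeta=0$, the coefficient of $\zeta^{-2}$ in $\{y,\zeta\}$ is $-\nu(\nu+4)/8$, and there is no higher pole. Hence $J$ and $J_2$ are regular on $S$. Their poles are the zeros of $Q$. At a zero of order $\nu\ge1$ they have poles of orders $\nu+2$ and $3(\nu+2)$. In particular,
\[
2m-2\le\deg J\le6m-12.
\]

\textbf{A relation of bounded degree.} The polynomial $f_j$ modulo $\zeta^{199}$ determines $\zeta F$ modulo $\zeta^{198}$. It therefore determines $\zeta^2q$, $J$ and $J_2$ modulo $\zeta^{198}$. So these expansions are the same at all points of $S$.

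There are $210$ monomials $J^aJ_2^b$ with $a+3b\le33$. Since $210>198$, a nontrivial linear combination of them vanishes to order at least $198$ at one point of $S$, and hence at all of them. It has at most $33(6m-12)<198m$ poles, so it is identically zero. As $J$ is nonconstant and $b\le11$, we get $[\C(J,J_2):\C(J)]\le11$. By L\"uroth's theorem, $\C(J,J_2)=\C(\pi)$ for a rational function $\pi$ of degree at least $(2m-2)/11$.

\textbf{Symmetry.} Near a generic point there are $\deg\pi$ distinct local biholomorphisms $\phi$ with $\pi\circ\phi=\pi$. Each preserves $J$ and $J_2$, and hence $Q=(dJ)^2/J_2$. So $y\circ\phi$ is again a primitive of $\sqrt Q$. The chain rule for the Schwarzian gives
\[
JQ=\phi^*(JQ)+\{\phi,\zeta\}\,d\zeta^2.
\]
Thus $\{\phi,\zeta\}=0$, and $\phi$ is a M\"obius map. It preserves $Q$, so it permutes $S$.

The M\"obius group of $S$ is finite because $m\ge3$, and its order is at least $(2m-2)/11$. A finite M\"obius group is conjugate to a rotation group, so it has a cyclic subgroup of index at most $12$. Here that subgroup has order at least $(m-1)/66$. It acts freely outside two points, and each of its orbits lies on a circle. It has at most $2+66m/(m-1)\le101$ orbits in $S$, as claimed.

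Multiply the squares of the equations of the planes of these circles. The result has degree at most $202$, vanishes on $S$, and has positive mean on the sphere. If $\vec v(S)$ were zero, its means over $S$ and over the sphere would agree. Hence $\vec v(S)\ne0$.\qed

\subsection{Proof of Lemma~\ref{lem:prune}}
Let $\bar\ell(S)$ be the mean label of $S$, and put
\[
\hat\ell_j(S)=\frac{\ell_j(S)-\bar\ell(S)}{\big(\sum_{i\in S}|\ell_i(S)-\bar\ell(S)|^2+|\vec v(S)|^2\big)^{1/2}}.
\]
The denominator is positive by Lemma~\ref{lem:rigid}, so $\hat\ell_j(S)$ is smooth. Set
\[
R=\lfloor\log_2n\rfloor+1,\quad D=1+RD_0,\quad h_0=\frac1{4nD_0},\quad\delta_s=\frac{h_s}{20(D+1)},\quad h_{s+1}=\frac{\delta_s}8.
\]
We give each atom a \emph{state} $\lambda_j^s\in[-1,1]^{1+sD_0}$ for $s=0,\dots,R$, starting from $\lambda^0_j=p_j$. Distances between states are taken in the maximum norm.

\textbf{Round $s$.} Take the grid of open cubes of side $h_s$ and its translates by $bh_s(1,\dots,1)/(D+1)$, for $b=0,\dots,D$. The \emph{depth} of a point in a cube is its distance to the complement. Each coordinate of a point is at distance less than $10\delta_s$ from the walls of at most one of these grids. So every point has depth at least $10\delta_s$ in some cube.

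We use only cubes $C$ that meet $[-1,1]^{1+sD_0}$ and lie in the half-space where the first coordinate is positive. Let $S_C$ be the set of atoms whose state has depth greater than $4\delta_s$ in $C$, and let $\bar\lambda_C$ be their mean state. From products of one-dimensional cutoffs built with $\theta$, form smooth functions $\chi_C$ and $\chi$ with values in $[0,1]$, flat wherever they vanish, such that:
\begin{itemize}
\item $\chi_C=0$ at depths in $[2\delta_s,7\delta_s]$, and $\chi_C=1$ at depths at most $\delta_s$ or at least $8\delta_s$;
\item $\chi=1$ at norm at most $\delta_s$, and $\chi=0$ at norm at least $2\delta_s$.
\end{itemize}
Put $\omega_C=0$ and $\vec v_C=0$ if $S_C$ is empty. Otherwise put
\[
\omega_C=\prod_j\chi_C(\lambda_j^s)\prod_{j\in S_C}\chi(\lambda_j^s-\bar\lambda_C),\qquad\vec v_C=\omega_C\,\vec v(S_C).
\]
The new states are
\[
\lambda_j^{s+1}=\Big(\lambda_j^s,\ \frac1{D+1}\sum_{C:\,j\in S_C}\omega_C\,\hat\ell_j(S_C)\Big).
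\]
The outputs are the $\vec v_C$ of the rounds $s<R$.

\textbf{Smoothness and cost.} The set $S_C$ is locally constant unless some state has depth exactly $4\delta_s$. Near such an input $\omega_C$ vanishes identically. An atom with $p_j\le\delta_R$ has depth at most $\delta_s$ in every cube that we use, so it has no influence. In particular, members of $S_C$ are away from the origin. By induction, all states and outputs are smooth and have the stated symmetries.

In each round an atom lies in at most $D+1$ cubes, and its factor $\chi_C$ equals $1$ for all other cubes. Since $D\log(1/h_R)=\tO(1)$, a cube is named by $\tO(1)$ bits and is located by binary search. So the total cost is $\tO(n)$.

\textbf{Some output is nonzero.} If $\omega_C\ne0$, the states of $S_C$ are at distance less than $4\delta_s$ from each other and more than $5\delta_s$ from all other states. So in one round, two sets $S_C$ with nonzero weights are equal or disjoint.

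Suppose that all outputs vanish. We construct atoms $j_0,\dots,j_R$ such that the sets
\[
N_s=\{i:\|\lambda_i^s-\lambda_{j_s}^s\|\le2h_s\}
\]
satisfy $N_{s+1}\subset N_s$ and $|N_{s+1}|\le|N_s|/2$. This gives $1\le|N_R|\le n/2^R<1$, a contradiction.

Choose $j_0$ with $p_{j_0}\ge1/n$. Every atom in $N_0$ then has $p_j\ge1/(2n)>h_0$. Given $j_s$, let $S=\{i:\|\lambda_i^s-\lambda_{j_s}^s\|\le h_s\}$. It suffices to find two atoms of $S$ whose new states are more than $4h_{s+1}=\delta_s/2$ apart. Indeed, the two corresponding candidates for $N_{s+1}$ are then disjoint subsets of $N_s$, and we take the smaller.

New states extend old ones, so we are done if the old states of $S$ have diameter greater than $\delta_s/2$. Otherwise take a cube $C$ in which $\lambda^s_{j_s}$ has depth at least $10\delta_s$. It lies in the required half-space because $p_{j_s}>h_s$. The atoms with states in $C$ are exactly those of $S$, and they have depth greater than $8\delta_s$. So $S_C=S$ and $\omega_C=1$, and hence $\vec v(S)=0$.

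It follows that $\sum_{i\in S}|\hat\ell_i(S)|^2=1$. The $\hat\ell_i(S)$ have mean zero, so two of them differ by at least $(nD_0)^{-1/2}$ in some coordinate. The new coordinates of the atoms of $S$ are the $\hat\ell_i(S)$ times a common factor, which is at least $1/(D+1)$. Since $(nD_0)^{-1/2}/(D+1)>\delta_s/2$, we have the two atoms.\qed

\subsection{Proof of Lemma~\ref{lem:merge}}
Let $G=\SO(3)$. The stabilizer of a tuple of vectors in $W$ equals that of a subtuple of at most $\dim W$ vectors. So the nontrivial stabilizers of nonzero tuples, of all lengths, fall into finitely many conjugacy classes. Let $\Gamma_1,\dots,\Gamma_s$ represent them. They are proper subgroups, because $W$ has no nonzero fixed vector.

Put $V=W^{s+1}$, and let $Z$ be the unit sphere of $V\oplus V$. It is the union of its free part $Z_0$ and the sets $Z_i$ of points with stabilizer conjugate to $\Gamma_i$. We first map each of these sets continuously and equivariantly to the unit sphere of $W$.

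For $i\ge1$, the normalizer of $\Gamma_i$ is a proper closed subgroup, because $G$ is simple. So it fixes a unit vector $e_i\in W$. Send a point with stabilizer $o\Gamma_io^{-1}$ to $oe_i$. This map is well defined and equivariant. It is continuous because $G$ is compact and a conjugate of $\Gamma_i$ contained in another conjugate equals it.

For $Z_0$, view the harmonics of degree $2$ as traceless symmetric matrices, with unit sphere $S^4$. If $M\ne0$ is such a matrix, then $M^2$ is not scalar, since three numbers $\pm\lambda$ with $\lambda\ne0$ cannot sum to zero. Normalizing $M^2-\frac13\operatorname{tr}(M^2)\,\mathrm{Id}$ gives the equivariant map $\mu:S^4\to S^4$ of~\cite{CM}. It satisfies $\mu(-M)=\mu(M)$, and the antipodal map of $S^4$ has degree $-1$. So $\mu$ has degree $0$ and is null-homotopic.

Equivariant maps $Z_0\to S^4$ are the sections of an $S^4$-bundle over the manifold $Z_0/G$, and $\mu$ acts on this bundle fiberwise. Triangulate the base and choose a section on the vertices. Given a section on one skeleton, compose it with $\mu$. The result is null-homotopic on the boundary of each simplex of the next dimension, so it extends to the next skeleton. After finitely many steps we obtain a global section.

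Multiply the map on $Z_i$ by the distance to the closed set $\overline{Z_i}\setminus Z_i$, or by $1$ if that set is empty. Extend it by zero to $\overline{Z_i}$, extend it to $Z$ by Tietze's theorem, and average over $G$. The $s+1$ maps together form a continuous equivariant map $Z\to V\setminus\{0\}$. Approximating by a polynomial and averaging again gives an equivariant polynomial $P$ with no zero on $Z$. Define $\mathrm{merge}(v)=\theta(|v|^2)P(v/|v|)$ and $\mathrm{merge}(0)=0$.\qed

\subsection{Proof of Theorem~\ref{thm:frames}}
If $\sigma=0$, the family is empty. Otherwise, regard the $\vec v_C$ as vectors in $V$ and place them at the leaves of a complete binary tree according to their names. Unused leaves hold $0$. Apply $\mathrm{merge}$ at each inner node. Only ancestors of nonzero leaves need to be evaluated, so the cost is $\tO(n)$. The value at the root is nonzero. Its normalization $v$ is a smooth equivariant function of $(\vec r,p)$.

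For each orbit in the unit sphere of $V$, choose $\eta>0$ such that the nearest-point projection onto the orbit is smooth within distance $2\eta$. Finitely many of the open $\eta$-neighborhoods cover the sphere. Let $v_\alpha$ and $\eta_\alpha$ be base points and radii of these. Choose a nonempty set $U_\alpha$ of at most $12$ directions that is preserved by the stabilizer of $v_\alpha$.

Let $d_\alpha$ be the distance from $v$ to the orbit of $v_\alpha$. If $d_\alpha<\eta_\alpha$ and $ov_\alpha$ is the nearest point, take the right-handed axial frames whose third rows lie in $oU_\alpha$. Give each the weight $\theta(\sigma)\,\theta(\eta_\alpha^2-d_\alpha^2)$. The distances and directions are fixed semialgebraic functions of $v$, so they take constant time.

This family is $\SO(3)$-equivariant. For each frame $\vec E$ that it assigns to $-X$, add $-\vec E$ with the same weight to the family of $X$. The result is $\OO(3)$-equivariant, and properties 1 to 3 follow.

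Property 4 follows from property 3 where $\sigma>0$. At a cloud with $\sigma=0$, no position is zero. Nearby, the sum is $\theta(\sigma)$ times a function of $(\vec r,w,p)$ that is smooth for $p$ in the whole compact simplex. Each derivative of $p$ is locally bounded by a power of $1/\sigma$. Since $\theta$ is flat at $0$, the sum extends smoothly by zero.\qed

\subsection{Proof of Lemma~\ref{lem:moments}}
Put $R=\lceil\log_{4/3}(8n)\rceil$ and $L=3+\lceil4R\log_2(2n)\rceil$. Let $\pi_a(u,v)=u+\gamma_av$ for $a=1,\dots,L$.

\begin{lemma}\label{lem:isolate}
Every nonempty set $Z\subset\R^2$ with at most $2n$ points has a point that is alone in its fiber of $\pi_a|_Z$ for at least three indices $a$.
\end{lemma}
\begin{proof}
Suppose not, and put $\mu(Z)=\sum_a(|Z|-|\pi_aZ|)$. Then $\mu(Z)\ge(L-2)|Z|/2>2R|Z|\log_2|Z|$. Replace $Z$ by a minimal nonempty subset satisfying $\mu(Z)>2R|Z|\log_2|Z|$. It has at least two points. Join two points by an edge of color $a$ if $\pi_a$ agrees on them.

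Split $Z$ into parts of sizes $1\le m_1\le m_2$, and let $c$ colors cross the split. Then $\mu(Z)\le\mu(Z_1)+\mu(Z_2)+cm_1$. Also $|Z|\log_2|Z|-m_1\log_2m_1-m_2\log_2m_2\ge2m_1$. Minimality gives $c>4R$.

Put each color independently and uniformly into one of $2R$ bins, and add the edges of the first $R$ bins, one bin at a time. While the graph is disconnected, more than $4R$ colors leave each component, and none has been added yet. Each is in the next bin with conditional probability at least $1/(2R)$. So each component is joined to another with probability at least $1-e^{-2}>1/2$. The expected number of components minus one therefore shrinks by a factor of at most $3/4$ per bin. The final graph is disconnected with probability at most $2n(3/4)^R\le1/4$. The same holds for the other $R$ bins.

Hence $Z$ has two spanning trees with disjoint sets of colors. Move one point to the origin. The tree edges give a square homogeneous linear system, with equations $\Delta u+\gamma_a\Delta v=0$, for the other points. If we substitute $0$ for the slopes of the first tree and $1$ for those of the second, its only solution is zero. So its determinant is a nonzero integer polynomial in the slopes, and it does not vanish at algebraically independent values. All points of $Z$ then coincide, a contradiction.
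\end{proof}

Write $\zeta_a=x(1+\gamma_at)$. For points with $x=ue^{i\phi}$, where $\phi$ is fixed and $u\in\R\setminus\{0\}$, we have $\zeta_a=e^{i\phi}\pi_a(u,ut)$. A nonzero value of $\zeta_a$ determines the real line containing $x$, and at a point with $x\ne0$ at most one $\zeta_a$ vanishes. Applying Lemma~\ref{lem:isolate} to the points over one such line gives:
\begin{quote}
$(*)$ Every nonempty set of at most $2n$ points off the axis has a point whose value $\zeta_a$ is nonzero and shared with no other point of the set, for two indices $a$.
\end{quote}

\textbf{Injectivity.} Suppose two measures have the same moments. Their difference has at most $2n$ atoms. By the Vandermonde determinant, its image under each $\zeta_a$ vanishes on $\C\setminus\{0\}$. By $(*)$, it has no atoms off the axis. The moments $b_l$ then show that it is zero.

\textbf{The differential.} Suppose velocities $(\dot x_j,\dot t_j,\dot w_j)$ of the atoms of nonzero weight leave all moments stationary. The confluent Vandermonde determinant gives $\sum\dot w_j=\sum w_j\dot\zeta_{a,j}=0$ over each fiber of $\zeta_a$ above a nonzero value.

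If some atoms off the axis have nonzero velocity, apply $(*)$ to the set of these. It gives such an atom with $\dot w=0$ and $\dot x+\gamma_a(t\dot x+x\dot t)=0$ for two slopes. Then $\dot x=0$ and $\dot t=0$, a contradiction. So only atoms on the axis can have nonzero velocity. Their heights are distinct. Hence the $b_l$ give $\dot w_j=\dot t_j=0$, and the $b_l'$ give $\dot x_j=0$.\qed

\subsection{Proof of Lemma~\ref{lem:circle}}
List the moments $b'_l$ and $c_{a,l}$ as $u=(u_1,\dots,u_M)$, with frequencies $l_i\in[1,2n]$ and $M=\tO(n)$. If $u\ne0$, its stabilizer in $H$ is the group of $g$-th roots of unity, where $g=\gcd\{l_i:u_i\ne0\}$. Complex outputs are split into real and imaginary parts.

\textbf{A reference for the angle.} For nonempty $I\subset\{1,\dots,M\}$, let $g_I=\gcd\{l_i:i\in I\}$. We define a monomial $e_I$ of frequency $g_I$ in the $u_i,\bar u_i$ with $i\in I$. Fix a balanced binary tree with $M$ leaves. Leaf $i$ holds $u_i$ if $i\in I$ and is empty otherwise. A node with one nonempty child copies it. If the children hold $e$ and $e'$ with frequencies $g$ and $g'$, the node holds $e^\alpha e'^{\,\alpha'}$. Here $\alpha g+\alpha'g'=\gcd(g,g')$ comes from Euclid's algorithm, and a negative exponent means a power of the conjugate. The root holds $e_I$.

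When $u_i\ne0$ for all $i\in I$, put
\[
\Delta_I=\Big(\sum_{i\in I}|u_i|^{-2}\Big)^{-1}-\sum_{i\notin I}|u_i|^2.
\]
We have $\Delta_I\le\min_{i\in I}|u_i|^2$, and each derivative of $\Delta_I$ is locally bounded by a negative power of this minimum. So $\theta(\Delta_I)$ extends smoothly by zero. Define the polynomials
\[
d_g(T)=\sum_{I:\,g_I=g}\theta(\Delta_I)\,e_I\,T^{|I|}.
\]
Their coefficients are smooth and have frequency $g$.

If $\Delta_I>0$, then $I$ consists of the $|I|$ entries of largest modulus, with no tie at the boundary. So the sets that contribute are nested, and there is no cancellation. If $u\ne0$, its support contributes. Thus $d_g\ne0$ when $g$ is the order of the stabilizer of $u$. The indices $g$ with $d_g\ne0$ form a chain under divisibility, so each interval $[2^s,2^{s+1})$ contains at most one. All nonzero $d_g$ are found in $\tO(n)$ operations by sorting the $|u_i|$ and inserting the leaves one at a time.

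\textbf{The features.} For each $g$, write $d=d_g$, and let $\bar d$ have the conjugate coefficients. Put $y_\nu=\beta_\nu d(\nu)$ for $1\le\nu\le2M+2n$. Form
\begin{gather}
\|d\|^2,\qquad g\|d\|^2,\qquad d(T)\bar d(T),\qquad d'(T)\bar d(T),\label{eq:phase}\\
\sum_{l:\ g\mid l}c_{a,l}\,\bar y_\nu^{\,l/g}\ \text{ for all }a,\nu,\qquad\text{and, if }g=1,\quad\bar d(T)\sum_lb'_lT^l.\label{eq:eval}
\end{gather}
These are smooth and invariant, and they vanish when $d_g=0$. Add them over the $g$ in each interval $[2^s,2^{s+1})$. Near a point where $d_g\ne0$, the sum for its interval equals the features of $g$. Let $B$ consist of these sums, the $b_l$, and $|u|^2$. By multipoint evaluation, it costs $\tO(n)$.

For $2\le j\le k$ and $1\le l\le2jn$, let $P_{j,l}(T)$ have as its coefficients all monomials in $b,u,\bar u$ of degree at most $j$ and frequency $l$. Let $d^{[m]}$ be obtained from $d$ by raising each coefficient to the power $m$. Form
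\begin{equation}\label{eq:prod}
P_{j,l}(T)\,\bar d^{[l/g]}(T)\quad\text{if }g\mid l,\qquad0\quad\text{otherwise},
\end{equation}
and add over each interval as before. Put $\Psi_1=B$. For $j\ge2$, let $\Psi_j$ consist of $B$, these sums, and the monomials of degree at most $j$ and frequency $0$. Its width and cost are $\tO(n^j+n^2)=\tO(n^j)$.

\textbf{Two facts about $d\ne0$.} First, the features~\eqref{eq:phase} determine $g$ and $d'/d$. Hence they determine $d$ up to a factor of modulus $1$. A variation $\dot d$ that leaves them stationary has $(\dot d/d)'=0$ and preserves the norm, so $\dot d\in i\R d$. Thus~\eqref{eq:phase} is an injective immersion of the manifold of nonzero $d$ modulo phase. Locally, every smooth invariant function of $d$ is therefore a smooth function of $B$.

Second, the $y_\nu$ take at least $2n$ distinct nonzero values. Indeed, at least $M+2n$ of them are nonzero. The corresponding $\beta_\nu=y_\nu/d(\nu)$ lie in the field generated over $\mathbb Q$ by these values and the $M$ coefficients of $d$. The claim follows by comparing transcendence degrees.

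So for fixed $d\ne0$, the features~\eqref{eq:eval} are an injective linear function of the $u_i$ with $g\mid l_i$. For $g\mid l$, the features~\eqref{eq:prod} are an injective linear function of $P_{j,l}$.

\textbf{$B$ separates orbits.} Let $u$ and $u'$ have the same features. If $u=0$, then $u'=0$. Otherwise let $g$ be the order of the stabilizer of $u$. By the first fact, we can rotate $u'$ so that $d_g(u')=d_g(u)\ne0$. By the second, $u_i'=u_i$ whenever $g\mid l_i$. The other entries of $u$ vanish. So do those of $u'$, because $|u'|=|u|$.

\textbf{$\Psi_j$ is $j$-complete.} Let $f$ be smooth and invariant, and let $P$ be its Taylor polynomial of order $j$ at $(b^0,u^0)$. It is invariant under the stabilizer. If $u^0=0$, it is a combination of monomials of frequency $0$, which are constants or entries of $\Psi_j$.

Otherwise let $g$ be the order of the stabilizer. Then $P$ is a combination of monomials whose frequencies are divisible by $g$. Let $e$ be the phase of a coefficient of $d_g$ that is nonzero at $u^0$. After moving the base point along its orbit, we may assume $e(u^0)=1$. Near $u^0$, let $\tilde u$ be $u$ rotated by $e^{-1/g}$. Then $f(b,u)=f(b,\tilde u)$ has the same $j$-jet as $P(b,\tilde u)$.

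The polynomial $d_g(\tilde u)=\bar e\,d_g(u)$ is an invariant function of $d_g(u)$, so it is locally a smooth function of $B$. The features~\eqref{eq:eval} and~\eqref{eq:prod} are the same for $u$ and $\tilde u$. Inverting the injective linear maps above expresses each monomial in $(b,\tilde u)$ and its conjugates, of degree at most $j$ and positive frequency divisible by $g$, as a smooth function of $\Psi_j$. Negative frequencies follow by conjugation, and frequency $0$ is already in $\Psi_j$. So $P(b,\tilde u)$ is locally a smooth function of $\Psi_j$.

\textbf{From smooth to linear readouts.} Give the entries of $\Psi_j$ order $j$. Let $A$ consist of $1$ and all products of such entries with total order at most $k$. There are $\tO(n^k)$ of them. Let $\mathcal L_j$ be the span of those with total order at most $j$.

Fix a point and a slice. The invariant $k$-jets on the slice form a graded algebra $\bigoplus_{j\le k}\mathcal R_j$ with maximal ideal $\mm$. We show by induction that for each $P\in\mathcal R_j$, some element of $\mathcal L_j$ equals $P$ plus terms of higher degree. This proves part 2.

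The case $j=0$ is clear. For $j\ge1$, use $j$-completeness and expand the readout in a Taylor series. This gives $F\in\mathcal L_j$ such that $F-P$ lies in $\mm^2$ up to terms of degree above $j$. Suppose the lowest term of $F-P$ has degree $i\le j$. The ideal $\mm^2$ is homogeneous, so this term is a sum of products $P'P''$ of homogeneous invariants whose degrees are positive and add up to $i$. Subtract from $F$ the products of the elements that induction provides for $P'$ and $P''$. These products lie in $\mathcal L_i$, and their jets lie in $\mm^2$. So the form of $F-P$ is preserved and its lowest degree increases. We repeat until that degree exceeds $j$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
By Theorem~\ref{thm:frames}, the map~\eqref{eq:pool} is smooth and invariant on all clouds, and it ignores atoms of weight $0$. It needs a bounded number of products of polynomials of length $\tO(n^k)$. So its width and cost are $\tO(n^k)$.

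\textbf{Completeness.} Let $\Phi(X)=\Phi(X')$. The entry $\sum_i\omega_i$ vanishes only when all weights $w_j$ are zero, so we may assume that both families of frames are nonempty. Choose a real $t$ at which distinct polynomials among the $B_i$ of $X$ and $X'$ take distinct values. The two measures $\sum_i\omega_i\delta_{B_i(t)}$ have at most $\kappa$ atoms each and the same moments of order below $2\kappa$. So they are equal, and some $B_i$ of $X$ equals some $B_i$ of $X'$. By Lemmas~\ref{lem:circle} and~\ref{lem:moments}, the two projected measures differ by an element of $H$. Hence $X$ and $X'$ are congruent.

\textbf{$k$-completeness.} Fix a molecule $X$ and a smooth invariant function $f$. Let $\vec E_1$ be a frame of $X$ and put $X_1=P_{\vec E_1}(X)$. By Lemma~\ref{lem:moments}, the moments embed a neighborhood of the compact orbit $HX_1$ equivariantly. Extending $f$ from the image and averaging over $H$ writes $f$ there as a smooth $H$-invariant function of the moments. By Lemma~\ref{lem:circle}, some linear function $a$ of $A$ has the same $k$-jet as $f$ at $X_1$. By invariance, this holds on all of $HX_1$.

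Let $\mathcal C$ be the set of frames of $X$ with $B_i=B_1$. They all project $X$ into $HX_1$. Continue the frames of $X$ smoothly to nearby molecules. Any other frame has a flat weight at $X$ and does not affect jets.

Choose a real $t$ at which distinct $B_i$ of $X$ take distinct values. Hermite interpolation gives a polynomial $q$ of degree below $\kappa(k+1)$ whose $k$-jet is $1$ at $B_1(t)$ and $0$ at the other values. Then $\sum_i\omega_iA_i(t)q(B_i(t))$ is a linear function of $\Phi$, and it has the same $k$-jet at $X$ as $\sum_{i\in\mathcal C}\omega_iA_i(t)$. All but finitely many $t$ are allowed. By taking linear combinations, the same holds for each coefficient of $A_i(T)$ in place of $A_i(t)$.

So there are linear functions of $\Phi$ with the $k$-jets of
\[
\sum_{i\in\mathcal C}\omega_i\,(a\circ P_{\vec E_i})\qquad\text{and}\qquad\sum_{i\in\mathcal C}\omega_i.
\]
Since $f\circ P_{\vec E_i}=f$, the first has the $k$-jet of $f\sum_{i\in\mathcal C}\omega_i$. The second is positive at $X$. Their quotient therefore has the $k$-jet of $f$. Proposition~\ref{prop:jets} now gives $C^k$-universality.

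\textbf{Gradients.} At a given input, every term that the algorithm skips is flat there. The choices of spinors, charts and representatives of axial frames extend smoothly to a neighborhood. The constant-size semialgebraic steps are smooth, and their derivatives are again semialgebraic. So the executed straight-line program has the same first derivative as $\Phi$ at that input. Reverse-mode differentiation~\cite{BS} multiplies its cost by a constant.\qed

\subsection{Proof of Theorem~\ref{thm:local}}
Smoothness holds because $\Phi$ is smooth on all clouds and ignores atoms of weight $0$. Inside the cutoff, the position and weight of an atom determine its atomic number. So the preceding proof applies to the manifold of environments with exactly $m\ge1$ atoms, all strictly inside the cutoff. Hence $\Phi$ is $C^k$-universal there. It also separates environments with different numbers of atoms inside.

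Call a local energy \emph{approximable} if it satisfies the conclusion. We show by downward induction on $m$ that every local energy $\varepsilon$ vanishing on configurations with fewer than $m$ atoms is approximable. The case $m=n+1$ is trivial. The case $m=1$ gives the theorem, after subtracting the constant $\varepsilon(\emptyset)$.

Let $1\le m\le n$. The local energies $X\mapsto\varepsilon(\lambda X)$ converge to $\varepsilon$ with all derivatives as $\lambda\downarrow1$. So we may assume that $\varepsilon$ ignores atoms with $|\vec r|\ge r'$, for some $r'<r_c$. Let $K'\subset K_m$ consist of the configurations with all $|\vec r_j|\le r'$. The compact sets $\Phi(K')$ and $\Phi(K_0\cup\dots\cup K_{m-1})$ are disjoint. Choose a smooth $\chi$ that is $1$ near the first and $0$ near the second.

The compact set $K_m\cap\Phi^{-1}(\operatorname{supp}\chi)$ has all its atoms strictly inside the cutoff. So there are readouts with $\rho_\nu\circ\Phi\to\varepsilon$ on it, with $k$ derivatives. The local energies $\varepsilon_\nu=\varepsilon-(\chi\rho_\nu)\circ\Phi$ then tend to $0$ with $k$ derivatives on $K_0,\dots,K_m$.

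Truncate the many-body expansion of $\varepsilon_\nu$:
\[
\tilde\varepsilon_\nu(X)=\sum_{S\subset X,\ |S|\le m}\ \sum_{S'\subset S}(-1)^{|S\setminus S'|}\varepsilon_\nu(S').
\]
The inner sum vanishes if $S$ has an atom with $|\vec r|\ge r_c$, so $\tilde\varepsilon_\nu$ is a local energy. It tends to $0$ with $k$ derivatives on all of $K_0,\dots,K_n$. By M\"obius inversion, it equals $\varepsilon_\nu$ on configurations with at most $m$ atoms. So $\varepsilon_\nu-\tilde\varepsilon_\nu$ is approximable by induction. Since
\[
\varepsilon=(\chi\rho_\nu)\circ\Phi+(\varepsilon_\nu-\tilde\varepsilon_\nu)+\tilde\varepsilon_\nu,
\]
the local energy $\varepsilon$ is approximable.\qed

\end{document}
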